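\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bsq}{\hfill\rule{.8ex}{.9ex}}
\newcommand{\La}{\Lambda}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\sH}{\mathcal H}
\newcommand{\sU}{\mathcal U}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sP}{\mathcal P}
\newcommand{\fp}{\mathfrak p}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\begin{center}
{\large\bf The Leech and Barnes--Wall Lattices as Intersections,\\ and the $E_8$ Honeycomb}\\[\baselineskip]
Claude. Autonomous unpublished manuscript\\[\baselineskip]
{\bf ABSTRACT}
\end{center}

Sloane and Beferull-Lozano wrote several standard lattices as intersections of decomposable lattices by partitioning their minimal vectors, and asked whether the Leech lattice arises from 2730 copies of $A_2^{12}$. We show that it does, and that the minimal vectors of every Barnes--Wall lattice of dimension $n\ge 8$ can likewise be partitioned into copies of $A_2^{n/2}$. If a partition is not required, each of these lattices is the intersection of just two cubic lattices, interchanged by an automorphism. Every unimodular lattice other than $\ZZ^n$ is the intersection of two congruent cubic lattices if its dimension is even, of three if it is odd, and of no fewer. Finally, we determine the honeycomb of Voronoi cells for $E_8$ as an intersection of fifteen cubic lattices. Its cells fall into 256 equally probable orbits, and the normalized mean squared error is $0.2044\ldots$.

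\section{Introduction}

When a lattice $\La\subset\RR^n$ is written as $\La_1\cap\cdots\cap\La_r$, a point can be described by listing its nearest neighbors in all the $\La_i$. Points with the same list form a convex cell, and these cells make up a {\em honeycomb}. Starting from a planar example in \cite{BO}, Sloane and Beferull-Lozano \cite{SB} looked for such intersections with few, congruent and simple components, and computed the honeycombs in four cases, of dimension at most 4.

Their principal method uses what we shall call a {\em $K$-frame}: the set of minimal vectors of a lattice similar to $K^{n/\dim K}$, where $K$ is $\ZZ$, $A_2$ or $D_4$. If the minimal vectors of $\La^*$ generate it and can be partitioned into $r$ such frames, then $\La$ is the intersection of $r$ copies of $K^{n/\dim K}$. In this way they obtained the Leech lattice $\La_{24}$ from 4095 cubic lattices, the Coxeter--Todd lattice $K_{12}$ from 21 copies of $A_2^6$, and the Barnes--Wall lattice $BW_n$, $n=2^m$, from
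$$c_m=\prod_{t=1}^{m-1}(2^t+1)$$
cubic lattices.\footnote{The product is misprinted with $2^t-1$ in \cite{SB}.} They left open whether $\La_{24}$ can be obtained from 2730 copies of $A_2^{12}$, and how complicated the honeycomb for $E_8$ is. We answer both questions, and reduce the numbers $4095$, $21$ and $c_m$ to the minimum.

\begin{theorem}\label{T1}
Let $\La$ be the Leech lattice, or $BW_n$ with $n=2^m\ge8$. For each of $K=\ZZ,A_2,D_4$ the minimal vectors of $\La$ can be partitioned into $K$-frames. The numbers of frames are $4095$, $2730$, $1365$ for the Leech lattice and $c_m$, $2c_m/3$, $c_m/3$ for $BW_n$, and $\La$ is the intersection of that many congruent lattices similar to $K^{n/\dim K}$.
\end{theorem}

The new case is $K=A_2$, which \cite{SB} treats only for $BW_8=E_8$. The 1365 frames of type $D_4$ belong to the known quaternionic structure of the Leech lattice \cite{Tits}, \cite{Wil}. They are ruled out in \cite{SB} by a miscount: $D_4^6$ has 144 minimal vectors, not 96.

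\begin{theorem}\label{T2}
{\rm (a)} Each of $\La_{24}$ and $BW_n$ $(n\ge4)$ is the intersection of two cubic lattices, and $K_{12}$ is the intersection of two lattices similar to $A_2^6$. In each case the two components are interchanged by an automorphism of the intersection.

{\rm (b)} Let $\La$ be an $n$-dimensional unimodular lattice not isometric to $\ZZ^n$. The least number of congruent cubic lattices with intersection $\La$ is $2$ if $n$ is even and $3$ if $n$ is odd.
\end{theorem}

That two cubic lattices suffice for $D_4$ and $E_8$ was noted in \cite{SB}. The components in (a) are explicit, while (b) is an existence statement.

\begin{theorem}\label{T3}
For $E_8$ as the intersection of the fifteen cubic lattices given by a partition of its roots into $\ZZ$-frames, the cells of the honeycomb fall into $256$ orbits under its symmetry group. Each orbit fills $1/256$ of space, and the normalized mean squared error is
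$$G=\frac{76932409}{20065812480}\,\bigl(2^{2591}\,3^{975}\,5^{451}\,7^{246}\bigr)^{1/1024}=0.2044\ldots.$$
\end{theorem}

Section 2 fixes the notation. Section 3 gives three methods for finding intersections, which prove Theorem \ref{T2} and the Barnes--Wall part of Theorem \ref{T1}. The Leech partition is constructed in Section 4. Section 5 describes the honeycombs that come from root systems, including three of the four in \cite{SB}, and Section 6 applies this to $E_8$. Table \ref{TS} lists the decompositions.

\begin{table}[htb]
$$\begin{array}{llccc}
\mbox{Lattice}&\mbox{Component}&\mbox{Copies in \cite{SB}}&\mbox{Copies here}&\mbox{Section}\\[.05in]
\mbox{Leech}&A_2^{12}&\mbox{open}&2730\ \mbox{(partition)}&4\\
\mbox{Leech}&D_4^6&-&1365\ \mbox{(partition)}&4\\
BW_n,\ n\ge16&A_2^{n/2}&-&2c_m/3\ \mbox{(partition)}&3\\
BW_n,\ n\ge16&D_4^{n/4}&-&c_m/3\ \mbox{(partition)}&3\\
\mbox{Leech}&\ZZ^{24}&4095&2&3\\
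BW_n,\ n\ge16&\ZZ^n&c_m&2&3\\
K_{12}&A_2^6&21&2&3\\
\mbox{unimodular},\ \ne\ZZ^n&\ZZ^n&-&2\mbox{ or }3&3
\end{array}$$
\caption{The decompositions obtained here.}\label{TS}
\end{table}

\section{Notation}

The norm of a vector is its squared length, $\La^*$ is the dual of $\La$, and a {\em cubic} lattice is one similar to $\ZZ^n$. We use throughout the identity
\begin{equation}\label{dual}
(F_1+\cdots+F_r)^*=F_1^*\cap\cdots\cap F_r^*
\end{equation}
for sublattices $F_i$ of finite index in a lattice. The lattices $\ZZ$, $A_2$, $D_4$, $K_{12}$, $BW_n$ and $\La_{24}$ are similar to their duals and are generated by their minimal vectors \cite{SPLAG}. So for Theorem \ref{T1} it is enough to find the partitions, and for Theorem \ref{T2} to write each lattice as a {\em sum}.

Suppose the cells $\sP_i$ of a honeycomb have volumes $V_i$ and second moments $U_i$ about their centroids, and that copies of $\sP_i$ fill a fraction $p_i$ of space. As in \cite{SB}, the normalized mean squared error is
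\begin{equation}\label{G}
G=\frac{\sum_i p_iU_i/V_i}{n\prod_i V_i^{2p_i/n}} .
\end{equation}

\paragraph{Quaternions.}
Let $\sH$ be the ring of Hurwitz quaternions, and put $\pi=1+i$ and $\omega=(-1+i+j+k)/2$. The ideal $\fp=\pi\sH=\sH\pi$ satisfies $\fp^2=2\sH$ and $\sH/\fp=\FF_4$, and it is the dual of $\sH$ under $\mathrm{Re}(x\bar y)$. The group $\sU$ of 24 units is the set of minimal vectors of $\sH\cong D_4$. The units congruent to 1 mod $\fp$ form $\sQ=\{\pm1,\pm i,\pm j,\pm k\}$. The elements of norm 2 form $\pi\sU=\sU\pi$. Every class of $\sH/2\sH$ outside $\fp$ contains a unit.

A {\em Hurwitzian lattice} of rank $d$ is a lattice $L$ in $\mathbb H^d=\RR^{4d}$ that is a left $\sH$-module. Then $\bar L=L/\fp L$ is a $d$-dimensional space over $\FF_4$. For example
$$E=\{(x,y)\in\sH^2: x\equiv y \bmod \fp\}$$
is a copy of $E_8$. Its 240 minimal vectors split into the five $D_4$-frames
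$$X_\infty=(\pi\sU,0)\cup(0,\pi\sU),\qquad X_q=\{(u,\pm uq):u\in\sU\}\quad(q=1,i,j,k).$$
We write $Y=X_1\cup X_i\cup X_j\cup X_k$.

\section{Writing a lattice as an intersection}

\paragraph{Method 1: Exchanging $D_4$-frames for $A_2$-frames.}
The 24 minimal vectors of $D_4$ split into three $\ZZ$-frames, but they contain no $A_2$-frame. Our starting point is that two of the frames $X_q$ taken together do split into $A_2$-frames.

\begin{lemma}\label{exch}
The set $Y$ can be partitioned into eight $A_2$-frames, and $X_\infty\cup Y$ into ten.
\end{lemma}

\paragraph{Proof.}
The second assertion is \cite[Table 2]{SB}. For the first, the isometry $(x,y)\mapsto(x,yj)$ takes $X_1\cup X_i$ to $X_j\cup X_k$, so it is enough to split $X_1\cup X_i$ into four frames. The similarity $(x,y)\mapsto\frac12(x+y,(x-y)i)$ takes this set to
$$(\sU,0)\ \cup\ (0,\sU)\ \cup\ \{\tfrac12(w,\pm w): w\in\sU\pi\}.$$
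Let $Z$ be the group of order 6 generated by $-\omega$. The element $i-j$ has norm 2 and is orthogonal to $1$ and $\omega$, so it normalizes $Z$. As $q$ runs through $1,i,j,k$, the regular hexagons $Zq$ therefore partition $\sU$, and the hexagons $Z(i-j)q$ partition $\sU\pi$. The planes of $Zq$ and $Z(i-j)q$ are orthogonal. Hence for each $q$ the four hexagons
$$(Zq,0),\qquad (0,Zq),\qquad \{\tfrac12(w,w)\},\qquad \{\tfrac12(w,-w)\}\qquad (w\in Z(i-j)q)$$
are mutually orthogonal. All their vectors have norm 1, so they form an $A_2$-frame. \bsq

\medskip
Let $L$ be a Hurwitzian lattice of rank $d$ and minimal norm $\mu$. Since $\fp L$ has minimal norm $2\mu$, no minimal vector maps to zero in $\bar L$. A {\em block} is the set of all minimal vectors mapping into a given 1-dimensional subspace of $\bar L$. The next lemma is a standard argument of Conway's type (cf.\ \cite[Chap.~12]{SPLAG}, \cite{Wil}).

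\begin{lemma}\label{block}
A nonempty block has the form $\sU u_1\cup\cdots\cup\sU u_a$, where $a\le d$, the $u_s$ are congruent mod $\fp L$, and the spaces $\mathbb H u_s$ are mutually orthogonal.
\end{lemma}

\paragraph{Proof.}
After multiplication by units, all vectors of the block lie in one class mod $\fp L$. Let $u,v$ be minimal vectors in this class with $v\notin\sQ u$. For $q\in\sQ$, both $v\pm qu$ are nonzero vectors of $\fp L$. Thus $2\mu\pm2(v,qu)\ge2\mu$, and $(v,qu)=0$. \bsq

\medskip
If $a=d$ we call the block {\em full}, and $u_1,\ldots,u_d$ a {\em base} for it. A full block is a $D_4$-frame, and hence also a union of three $\ZZ$-frames.

\paragraph{Barnes--Wall lattices.}
We use the standard recursion \cite{For}
\begin{equation}\label{BW}
B_2=\sH,\qquad B_{m+1}=\{(x,y)\in B_m\oplus B_m: x\equiv y\bmod \pi B_m\}.
\end{equation}
Here $B_m$ is similar to $BW_{2^m}$, is Hurwitzian of rank $d=2^{m-2}$, and $B_3=E$. The minimal vectors of $B_{m+1}$ are $(\pi x,0)$, $(0,\pi x)$ and $(x,y)$, where $x,y$ are minimal in $B_m$ and $x\equiv y$.

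The number of minimal vectors of $B_m$ is $\tau_m=\prod_{t=1}^m(2^t+2)=2^{m+1}c_m$ \cite{SPLAG}, so $\tau_{m+1}=(8d+2)\tau_m$. By Lemma \ref{block}, each $x$ has at most $8d$ partners $y$, with equality only if its block is full. Hence all nonempty blocks are full. This gives the partitions into $D_4$-frames and $\ZZ$-frames.

For $A_2$-frames we use induction, starting from Lemma \ref{exch} at $m=3$. An $A_2$-frame $F$ of $B_m$ gives the $A_2$-frame $(\pi F,0)\cup(0,\pi F)$ of $B_{m+1}$. This accounts for the vectors with one half equal to zero. Now take a block of $B_m$, with base $u_s$ indexed by $s\in\ZZ/d\ZZ$, and a shift $t\in\ZZ/d\ZZ$. The set
$$\{(xu_s,\,yu_{s+t}) : (x,y)\in Y,\ s\in\ZZ/d\ZZ\}$$
is an orthogonal union of $d$ copies of $Y$, so it splits into eight $A_2$-frames. Each remaining minimal vector of $B_{m+1}$ lies in exactly one such set. Dividing $\tau_m$ by the frame sizes $2n$, $3n$ and $6n$ gives the numbers in Theorem \ref{T1}.

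\paragraph{Method 2: Two frames that generate the lattice.}
We now prove Theorem \ref{T2}(a), using frames of minimal vectors.

Regard $B_m$ as a lattice over $\ZZ[i]$. We construct sets $A,A',C,C'$ of minimal vectors and a $\ZZ[i]$-linear automorphism $\sigma$ such that:
\begin{itemize}
\item[(i)] $A\cup A'$ and $C\cup C'$ are Hermitian orthogonal bases of $\mathbb C^{n/2}$;
\item[(ii)] each of $A\cup C$ and $A'\cup C'$ generates $B_m$ over $\ZZ[i]$;
\item[(iii)] up to unit factors, $\sigma$ interchanges $A$ with $C$ and $A'$ with $C'$.
\end{itemize}
The lattice $B_2$ is similar to $\{(x,y)\in\ZZ[i]^2:x\equiv y\bmod\pi\}$. There we take
$$A=\{(1,1)\},\quad A'=\{(1,-1)\},\quad C=\{(\pi,0)\},\quad C'=\{(0,\pi)\},$$
and $\sigma(x,y)=\frac{\pi}{2}(x+y,x-y)$. To pass from $B_m$ to $B_{m+1}$, put
$$A_+=\{(a,a)\}\cup\{(\pi a',0)\},\qquad A'_+=\{(a,-a)\}\cup\{(0,\pi a')\}\qquad(a\in A,\ a'\in A'),$$
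define $C_+,C'_+$ in the same way, and use $\sigma\oplus\sigma$. Properties (i) and (iii) are inherited. The set $A_+\cup C_+$ generates all $(x,x)$ and $(\pi x,0)$ with $x\in B_m$, and $A'_+\cup C'_+$ generates all $(x,-x)$ and $(0,\pi x)$. This gives (ii). The $\ZZ[i]$-spans of $A\cup A'$ and $C\cup C'$ are the required cubic lattices.

The other two cases are handled together.

\begin{lemma}\label{sym}
Let $R$ be $\ZZ$ or $\ZZ[e^{2\pi i/3}]$, let $h$ be a positive integer, and let $M$ be a symmetric $d\times d$ matrix over $R$ with $M\bar M=(h^2-1)I$. Let $L$ be spanned over $R$ by the rows $a_s$ of $h^{-1/2}(I\mid M)$ and the rows $b_s$ of $h^{1/2}(0\mid I)$. Then $L=F+\sigma F$, where $F=h^{1/2}R^{2d}$ and $\sigma$ is an automorphism of order $2$ of the real lattice $L$.
\end{lemma}

\paragraph{Proof.}
The vectors $b_s$ and $ha_s-\sum_tM_{st}b_t$ are the standard basis of $F$, so $F\subseteq L$. The Hermitian products are $\langle a_s,a_t\rangle=\langle b_s,b_t\rangle=h\delta_{st}$ and $\langle a_s,b_t\rangle=M_{st}$. Since $M$ is symmetric, the conjugate-linear map $\sigma$ interchanging $a_s$ and $b_s$ is an isometry. Finally, $F$ contains the $b_s$ and $\sigma F$ contains the $a_s$. \bsq

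\medskip
Let $S$ be the Paley matrix of order 12, indexed by $\FF_{11}\cup\{\infty\}$. Thus $S_{st}$ is the quadratic character of $t-s$, $S_{\infty t}=-S_{t\infty}=1$, and $S_{\infty\infty}=0$. McKay \cite{McKay} showed that the rows of $\frac12(I\mid S+2I)$ and $(0\mid 2I)$ span the Leech lattice. Let $P$ be the signed permutation matrix that sends coordinate $t$ to $-t$ and negates coordinate $\infty$. Then $PSP=-S=S^T$, so $M=(S+2I)P$ is symmetric, and $M^2=15I$. The factor $P$ only permutes and negates coordinates, so Lemma \ref{sym} applies to $\La_{24}$ with $h=4$.

For $K_{12}$ take $h=2$ and $M=(e^{2\pi i st/3})_{0\le s,t\le2}$. All minors of $M$ have odd norm, so $(I\mid M)$ reduces mod 2 to a $[6,3,4]$ code over $\FF_4$. This is the hexacode, and $L$ is the Coxeter--Todd lattice \cite{K12}. Theorem \ref{T2}(a) now follows from \eqref{dual}.

\paragraph{Method 3: Approximation.}
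We prove Theorem \ref{T2}(b). The correspondence between cubic sublattices of unimodular lattices and self-dual codes is well known (see e.g.\ \cite{HaMi}). What we need in addition is control over their reduction modulo a prime. We obtain this from a mixing argument, of the kind familiar from the equidistribution of Kneser neighbors \cite{Chen}.

Let $L$ be unimodular and not isometric to $\ZZ^n$, so that $n\ge8$. Suppose that $L$ is a sum of $r$ copies of $\sqrt h\,\ZZ^n$. Then $h$ is an integer greater than 1. For a prime $p\mid h$, each copy has self-orthogonal image in the nondegenerate space $L/pL$. Hence $r\lfloor n/2\rfloor\ge n$, which is the lower bound.

For the upper bound put $V=\mathbb QL$, and let a subscript $p$ denote $p$-adic completion. Put $c=1$ if $L$ is odd and $c=2$ if $L$ is even. Since $L_5\cong\ZZ_5^n$ and $-1$ is a square mod 5, the maximal totally isotropic subspaces of $L/5L$ have dimension $\lfloor n/2\rfloor$.

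\begin{lemma}\label{mix}
Let $F$ be a lattice on $V$ in the genus of $\sqrt c\,\ZZ^n$, with $F_5=L_5$. Let $T$ be a maximal totally isotropic subspace of $L/5L$. For all large $N$ there is a lattice $F'$ on $V$, isometric to $25^N\sqrt c\,\ZZ^n$, such that $F'_p=F_p$ for $p\ne5$, and $F'_5$ is contained in $L_5$ and has image $T$ in $L/5L$.
\end{lemma}

\paragraph{Proof.}
Let $\Omega$ be the kernel of the spinor norm on $SO(V_5)$, that is, the image of the spin group. We use three classical facts.

(i) The genus of $\ZZ^n$ is a single proper spinor genus, and $V_5$ is isotropic. So by strong approximation \cite[\S\S102, 104]{OM} there are a lattice $F^0$ on $V$ isometric to $\sqrt c\,\ZZ^n$ and an element $g\in\Omega$ with $F^0_p=F_p$ for $p\ne5$ and $F^0_5=gL_5$.

(ii) Since $V$ is definite, the group $\Gamma$ of those $\gamma\in SO(V)\cap\Omega$ that preserve $F_p$ for all $p\ne5$ is discrete and cocompact in $\Omega$ \cite[Chap.~5]{PR}.

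(iii) By the Howe--Moore theorem \cite{HM}, the matrix coefficients of a unitary representation of $\Omega$ without invariant vectors vanish at infinity. So if $a\in\Omega$ has unbounded powers, and $O,O'$ are nonempty open subsets of $\Gamma\backslash\Omega$, then $Oa^N$ meets $O'$ for all large $N$.

By Hensel's lemma $L_5=T_+\oplus T_0\oplus T_-$, where $T_\pm$ are totally isotropic, $T_0$ has rank at most 1 and is orthogonal to both, and $T_+$ reduces to $T$. Let $a$ act on the three summands as $25^{-1},1,25$. It is the square of a rotation, so $a\in\Omega$. Let $\Omega_1$ be the open subgroup of $\Omega$ that preserves $L_5$ and acts trivially mod 5.

By (iii), for large $N$ we have $\gamma g\xi'=\xi a^N$ for some $\gamma\in\Gamma$ and $\xi,\xi'\in\Omega_1$. Put $F'=25^N\gamma F^0$. Then $F'_p=F_p$ for $p\ne5$, and
$$F'_5=25^N\xi a^NL_5=\xi\,(T_+\oplus25^NT_0\oplus25^{2N}T_-),$$
which has image $T$. \bsq

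\medskip
There are sublattices $F^{(1)},F^{(2)}$ of $L$, in the genus of $\sqrt c\,\ZZ^n$, that have sum $L$ and agree with $L$ at every odd prime. If $L$ is odd, take both equal to $L$, since the odd unimodular lattices of dimension $n$ form one genus. If $L$ is even, then $L_2\cong(E_8^{n/8})_2$, which by part (a) is the sum of two copies of $(\sqrt2\,\ZZ^n)_2$. Take these as the completions at 2. At odd $p$, both $L_p$ and $(\sqrt2\,\ZZ^n)_p$ are unimodular with square determinant, and so are isometric. In either case put $F^{(3)}=F^{(1)}$.

If $n$ is even, $L/5L$ is the sum of two maximal totally isotropic subspaces. If $n$ is odd, two of them span a hyperplane, and a third can be chosen through an isotropic vector outside it. Apply Lemma \ref{mix} to these two or three subspaces and the corresponding $F^{(i)}$, with a common $N$. We obtain congruent cubic sublattices of $L$. Their sum agrees with $L$ at every $p\ne5$, and also at $5$ by Nakayama's lemma. So the sum is $L$, and Theorem \ref{T2}(b) is proved.

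\section{The Leech lattice as an intersection of 2730 lattices}

Let $L$ be the Leech lattice. It is self-dual, has minimal norm 4, and is Hurwitzian of rank 6 \cite{Tits}, \cite{Wil}. The space $\bar L$ has $(4^6-1)/3=1365$ subspaces of dimension 1, and a block has at most 144 vectors. Since $1365\cdot144=196560$, all 1365 blocks are full. This gives the partitions into $D_4$-frames and $\ZZ$-frames.

To obtain $A_2$-frames we arrange the blocks in groups to which Lemma \ref{exch} applies. The underlying geometry is the generalized hexagon associated with the group $G_2(4)$, which is not new. We prove directly the properties that we use.

Let $u_1,\ldots,u_6$ be a base for a block. For $s\ne t$ the vector $w_{st}=\pi^{-1}(u_s-u_t)$ lies in $L$. Together with $u_s$ it generates
\begin{equation}\label{Est}
E_{st}=\{x\pi^{-1}u_s+y\pi^{-1}u_t:(x,y)\in E\}\subset L,
\end{equation}
a copy of $E_8$ with minimal norm 4. The minimal vectors of $E_{st}$ that lie in the block correspond to $X_\infty$, and the others to $Y$. A copy of $E_8$ on this scale has covering radius $\sqrt2<2$, so it contains every vector of $L$ in its real span. Its image in $\bar L$ has dimension 2, because it has 240 minimal vectors and a block contains at most 48 of them.

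A {\em line} is a set of three mutually orthogonal Hurwitzian copies of $E_8$ in $L$, of minimal norm 4, that have the same image in $\bar L$. We call them the {\em components} of the line. Their 720 minimal vectors are exactly the five blocks belonging to this image. So a line is determined by any one of its components, and also by any two of its blocks.

If a block lies on a line, each component contains exactly two of its base vectors $u_s,u_t$, and must then equal $E_{st}$. Thus the line divides the base into three pairs, and {\em different lines through a block have no pair in common}. Lemma \ref{exch} gives:
\begin{equation}\label{split}
\begin{array}{l}
\mbox{the five blocks of a line split into ten $A_2$-frames,}\\
\mbox{and any four of them split into eight $A_2$-frames.}
\end{array}
\end{equation}

\begin{lemma}\label{five}
Every block lies on exactly five lines.
\end{lemma}

\paragraph{Proof.}
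There are at most five, since a base has only 15 pairs. Put $M_t=\bigoplus_s\fp^{-t}u_s$. Then $[M_{t+1}:M_t]=4^6$ and $M_t^*=M_{3-t}$. The lattices $E_{st}$ generate
$$D=\Bigl\{\tfrac12\sum x_su_s: x_s\in\fp,\ \sum x_s\in2\sH\Bigr\}\subseteq L .$$
The quotient $M_1/D$ is a simple $\sH$-module of order 4, and $\pi^{-1}u_1\notin L$, so $L\cap M_1=D$. Taking duals gives $L+M_2=D^*$, whence $[L:L\cap M_2]=[D^*:M_2]=4$. Also $[L:D]^2=[D^*:D]=4^8$. Therefore $[L\cap M_2:D]=4^3$.

It follows that the map $\frac12\sum x_su_s\mapsto(x_s\bmod\fp)$ sends $L\cap M_2$ onto a 3-dimensional code $C\subset\FF_4^6$. If $v\in L\cap M_2$ then $\pi v\in D$. Hence $C$ lies in the 5-dimensional space $C_0$ of words with sum zero.

Consider a word of $C$ of weight $w>0$, say with nonzero first coordinate, and lift it to $L\cap M_2$. By adding an element of $D$ we can make each of $x_2,\ldots,x_6$ zero or a unit. We can then change $x_1$ mod $2\sH$ to make it a unit. The resulting vector has norm $w$, so $w\ge4$.

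Let $e_1,\ldots,e_6$ be the standard basis of $\FF_4^6$, and consider the six points $z_s=e_s-e_1$ of the affine plane $C_0/C$. As $C$ has no nonzero word of weight at most 3, they are distinct and no three are collinear. Each of the five directions through $z_s$ therefore leads to exactly one other $z_t$. So each direction divides the six points into three pairs, and different directions give different pairs.

If $\{s,t\}$ and $\{s',t'\}$ have the same direction, then $L$ contains a vector
$$\tfrac12\bigl(u_s-u_t-g(u_{s'}-u_{t'})\bigr)+v_1\qquad(g\in\sU,\ v_1\in M_1).$$
Multiplying by $2\pi^{-1}\in\fp$, we find
$$w_{st}-(\pi^{-1}g\pi)\,w_{s't'}\in\fp L+M_0=\fp L+\sH u_1 .$$
Thus $E_{st}$ and $E_{s't'}$ have the same image in $\bar L$, and each direction gives a line. \bsq

\begin{lemma}\label{girth}
The blocks and lines contain no triangle, quadrangle or pentagon.
\end{lemma}

\paragraph{Proof.}
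Consider a path of blocks $B^0,B^1,\ldots,B^r$, in which consecutive blocks are distinct and collinear and consecutive lines are distinct. Express the base vectors of $B^r$ in terms of the base of $B^0$, and let $\Sigma$ be the set of norms of the nonzero coefficients. This set depends only on $B^0$ and $B^r$.

If $r=1$, then by \eqref{Est} each base vector of $B^1$ involves the two vectors of one pair, and $\Sigma=\{1/2\}$.

Let $r=2$. The two pairings of the base of $B^1$ have no pair in common, so together they form a 6-cycle. Hence each pair for the line $B^1B^2$ meets two components of the line $B^0B^1$, and the three pairs meet three different sets of two components. A base vector of $B^2$ therefore has exactly four nonzero coefficients, and $\Sigma=\{1/4\}$. Moreover, two base vectors of $B^2$ have the same support only if they are paired by the line $B^1B^2$.

Let $r=3$. A base vector of $B^3$ is a combination, with coefficients of norm $1/2$, of two base vectors of $B^2$ that are not paired by $B^1B^2$. Their supports differ. A coordinate lying in only one of the supports shows that $1/8\in\Sigma$.

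So two blocks cannot be joined by paths of two different lengths from $\{1,2,3\}$. A triangle, quadrangle or pentagon would give paths of lengths $1$ and $2$, $1$ and $3$, or $2$ and $3$. \bsq

\medskip
Now fix a line $\ell$. Its five blocks lie on 20 further lines, each carrying four new blocks. These 80 blocks lie on 320 further lines, again each carrying four new blocks. By Lemma \ref{girth} the incidence graph has no cycle of length less than 12, so no block is repeated. The total is
$$5+80+1280=1365,$$
so every block has been reached. We have partitioned the blocks into the line $\ell$ and 340 sets of four collinear blocks. By \eqref{split} the minimal vectors are partitioned into
$$10+340\cdot8=2730$$
frames of type $A_2$. This completes the proof of Theorem \ref{T1}.

\section{Coweight lattices as intersections of rectangular lattices}

Let $\Phi\subset\RR^n$ be a reduced irreducible root system of rank $n$ that is the union of sets $\pm O_1,\ldots,\pm O_r$, where each $O_t$ is an orthogonal basis. Put
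$$\La_t=\{x:(x,\alpha)\in2\ZZ\mbox{ for all }\alpha\in O_t\}.$$
These are rectangular lattices, and their intersection is $\La=2P^\vee$, where $P^\vee$ is the coweight lattice. The Voronoi cells of $\La_t$ are boxes. So the honeycomb is cut out by the hyperplanes $(x,\alpha)=l$ with $\alpha\in\Phi$ and $l$ odd. We call $l$ the {\em level} of the hyperplane.

The hyperplanes of all integer levels cut space into alcoves \cite[Chap.~4]{Hum}. Let $W$ be the Weyl group, $\alpha_1,\ldots,\alpha_n$ the simple roots and $-\alpha_0$ the highest root. The marks $m_j$ are defined by $\sum m_j\alpha_j=0$ and $m_0=1$. The fundamental alcove $\Delta$ is given by $a_j(x)\ge0$ for $0\le j\le n$, where
$$a_j(x)=(\alpha_j,x)+\delta_{j0},\qquad \sum_j m_ja_j=1 .$$

Call $J\subseteq\{0,\ldots,n\}$ {\em admissible} if $\sum_{j\notin J}m_j$ is odd. There are $2^n$ admissible sets, and all are proper subsets. For a proper subset $J$, let $W_J$ be the finite group generated by the reflections in the walls $a_j=0$, $j\in J$. Define
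$$q(J)=b^TC_J^{-1}b,\qquad \kappa=\frac1{(n+1)(n+2)}\sum_{|J|=n}q(J),$$
where $C_J$ is the Gram matrix of the $\alpha_j$ with $j\in J$, and $b=(1/m_j)_{j\in J}$.

\begin{theorem}\label{T4}
For $\Phi$ as above, every cell of the honeycomb is isometric to $\sP_J=\bigcup_{w\in W_J}w\Delta$ for some admissible $J$. In {\rm(\ref{G})} we may take these $2^n$ cells, with
$$p_J=2^{-n},\qquad V_J=|W_J|\vol\Delta,\qquad \frac{U_J}{V_J}=\frac{q(J)+\kappa}{(n+1)^2}.$$
\end{theorem}

For the cell at the origin this is the method of Conway and Sloane \cite{CSV}. The number $2^n$ also counts the alcoves in $2\Delta$, as in Peterson's theorem on abelian ideals \cite{Kos}, \cite{Sut}.

\paragraph{Proof.}
The group $\La\rtimes W$ preserves the honeycomb, and it contains the reflections in all hyperplanes of even level. The group $P^\vee\rtimes W$ is transitive on alcoves. So a uniformly random alcove mod $\La$ may be taken as $w(\Delta+\lambda)$, with $w\in W$ and $\lambda\in P^\vee/2P^\vee$ uniform. For the shape of its cell we may assume $w=1$.

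Wall $j$ of $\Delta+\lambda$ has level $l_j=(\alpha_j,\lambda)-\delta_{j0}$. The parities of $l_1,\ldots,l_n$ are arbitrary and determine $\lambda$ mod $2P^\vee$, while $\sum m_jl_j=-1$. So $\lambda\mapsto J=\{j:l_j\mbox{ even}\}$ is a bijection onto the admissible sets.

The cell containing $\Delta+\lambda$ consists of the alcoves that can be reached from it by crossing only even walls. Reflection in an even wall preserves the parity of every level. These alcoves are therefore the images of $\Delta+\lambda$ under the group generated by the reflections in its own even walls, and the cell is $\sP_J+\lambda$. This gives $p_J$ and $V_J$.

Let $c$ be the centroid of $\Delta$, so that $a_j(c)=1/((n+1)m_j)$. The centroid $c_J$ of $\sP_J$ is the average of the points $wc$ for $w\in W_J$. This is the orthogonal projection of $c$ onto $\{a_j=0,\ j\in J\}$. Hence $\|c-c_J\|^2=q(J)/(n+1)^2$. When $|J|=n$ the points $c_J$ are the vertices of $\Delta$. By the formula for the second moment of a simplex \cite{CSV}, the mean of $\|x-c\|^2$ over $\Delta$ is $\kappa/(n+1)^2$. Since $W_J$ fixes $c_J$, the mean of $\|x-c_J\|^2$ over $\sP_J$ equals its mean over $\Delta$, which is the sum of these two quantities. \bsq

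\paragraph{Examples.}
The hexagonal, body-centered cubic and $D_4$ honeycombs of \cite{SB} are the cases $\Phi=G_2$, $C_3$ and $D_4$. In each case the symmetries of the extended Dynkin diagram divide the admissible sets into four orbits of equal size. This explains why \cite{SB} found four equally probable types of cell every time.

For $D_4$, with roots of norm 2, the sets $J$ have types $D_4$, $A_1^3$, $A_2$, $A_1$. The corresponding values of $q$ are $19/2$, $3/2$, $7/6$, $1/2$. With $\kappa=4/3$ and $\vol\Delta=1/96$ we get
$$G=\tfrac9{100}\,2^{1/8}\,3^{1/4}=0.1291\ldots.$$
This slightly corrects \cite{SB}, where the second moment of the octahedral pyramid should be $17/225$ rather than $8/105$.

\section{The $E_8$ lattice as an intersection of fifteen cubic lattices}

Take $\Phi=E_8$, with roots of norm 2. Then $P^\vee=E_8$ and $\vol\Delta=1/|W|$, where $|W|=2^{14}3^55^27$. The honeycomb does not depend on which partition into $\ZZ$-frames is used.

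A symmetry of the honeycomb permutes the directions of the roots, so its linear part lies in $W$. Its translation part then has even inner product with every root. So the full symmetry group is $2E_8\rtimes W$. Since $E_8\rtimes W$ is simply transitive on alcoves, this group has 256 orbits on alcoves, all of the same density. The alcoves of one cell lie in a single orbit. Hence there are exactly 256 orbits of cells, one for each admissible $J$.

It remains to evaluate \eqref{G}. We name the nodes of the extended diagram by their marks:
$$\begin{array}{ccccccccccccccc}
&&&&&&&&&&3'\\
&&&&&&&&&&|\\
1&-&2&-&3&-&4&-&5&-&6&-&4'&-&2'
\end{array}$$
A set $J$ is admissible when it contains an odd number of the nodes $1,3,5,3'$. This gives two counting rules.

(i) Suppose a path avoids node 6, has $l$ nodes, and has $e$ neighbors other than node 6. It is a component of $J\setminus\{6\}$ for $2^{8-l-e}$ admissible sets $J$. If it is adjacent to node 6, half of these sets contain that node.

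(ii) If $6\in J$, let the component of node 6 have arms of lengths $x,y,z$, in the directions of $1$, $2'$, $3'$. The number of admissible $J$ with these lengths is $\nu_x\nu'_y$, where
$$(\nu_0,\ldots,\nu_5)=(8,4,2,1,1,1),\qquad(\nu'_0,\nu'_1,\nu'_2)=(2,1,1),$$
except that it is zero for $(x,z)=(4,0)$ and $(5,1)$.

\paragraph{Volumes.}
These rules give Table \ref{TC}. As a check, the ranks of all the components add up to $9\cdot128$. Multiplying the orders of their Weyl groups gives
\begin{equation}\label{prod}
\prod_J|W_J|=2^{993}\,3^{305}\,5^{61}\,7^{10}.
\end{equation}

\begin{table}[htb]
$$\begin{array}{ccccccccccccccc}
A_1&A_2&A_3&A_4&A_5&A_6&A_7&A_8&D_4&D_5&D_6&D_7&E_6&E_7&E_8\\[.03in]
368&144&64&32&9&5&1&1&4&6&1&1&2&1&1
\end{array}$$
\caption{Total numbers of components of each type in the 256 admissible sets.}\label{TC}
\end{table}

\paragraph{Second moments.}
The function $q$ is additive over components. For a path with reciprocal marks $b_1,\ldots,b_l$, Gaussian elimination gives
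$$q=\sum_{t=1}^l\frac{S_t^2}{t(t+1)},\qquad S_t=\sum_{s=1}^t sb_s .$$
If $6\in J$, eliminating node 6 last gives
\begin{equation}\label{schur}
q(J)-q(J\setminus\{6\})=\frac{(\frac16+\beta_x+\beta'_y+\beta''_z)^2}{\frac1{x+1}+\frac1{y+1}+\frac1{z+1}-1}.
\end{equation}
Here each $\beta$ is $S_l/(l+1)$ for the corresponding arm, read towards node 6. Starting from length 0, the values are
$$120\beta=(0,12,26,43,\tfrac{326}5,100),\qquad120\beta'=(0,15,40),\qquad120\beta''=(0,20).$$
Summing over the 19 paths in (i), the average of $q(J\setminus\{6\})$ over admissible $J$ is $6062917/6912000$. Summing \eqref{schur} with the weights in (ii) contributes a further $39094169/86016000$. Thus
$$\frac1{256}\sum_Jq(J)=\frac{41235769}{30965760}.$$
The same formulas give $\sum_{|J|=8}q(J)=415/4$, so $\kappa=83/72$. As a check, the cell at the origin has $q+\kappa=929/20$, which reproduces the known value $929/12960$ for the Voronoi cell of $E_8$ \cite{CSV}.

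By Theorem \ref{T4} and \eqref{G},
$$G=\frac1{8\cdot81}\Bigl(\frac{41235769}{30965760}+\frac{83}{72}\Bigr)\Bigl(\frac{|W|^{256}}{\prod_J|W_J|}\Bigr)^{1/1024}.$$
Substituting \eqref{prod} completes the proof of Theorem \ref{T3}.

\section{Conclusions and comments}

For the Leech and Barnes--Wall lattices the partition problem of \cite{SB} is now settled for all three choices of $K$. We do not claim that our $A_2$-frames are permuted transitively by a group of automorphisms, and the construction in Section 4 singles out one line.

A partition of the minimal vectors of the Leech lattice into 273 copies of those of $E_8^3$ would imply all three Leech partitions in Theorem \ref{T1}. We do not know whether one exists. The natural attempt is to look for 273 disjoint lines in the split Cayley hexagon of order 4, but Bishnoi and Ihringer \cite{BI} showed by computer that there are none. Lemma \ref{exch} avoids this obstacle by allowing four blocks of a line to be used without the fifth.

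The proof of Theorem \ref{T2}(b) gives no bound on the scale of the components. The honeycomb for $E_6^*$ proposed in \cite{SB} is not covered by Theorem \ref{T4}, since its components are not rectangular. Finally, the value $0.2044\ldots$ is far above the value $0.0716\ldots$ for the ordinary $E_8$ quantizer, in keeping with what \cite{SB} found in lower dimensions.

\end{document}
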